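\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\diag}{\operatorname{diag}}

\title{When does phase locking imply global synchronization of Kuramoto oscillators in a tree network?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This paper asks when the existence of a phase-locked state forces Kuramoto oscillators on a tree to synchronize from all initial phases. Both classical and frequency-dependent coupling are treated. For a chain with monotone exogenous frequencies, of any length and with any positive edge weights, we prove that every solution synchronizes in frequency as soon as a locked state exists. Below this threshold, the time-averaged variance of the frequencies obeys a sharp square-root bound. Monotone chains are the only such case: for every other ordering of the frequencies on a tree, suitable frequencies and edge weights make a stable periodic orbit coexist with the stable locked state. For frequency-dependent coupling on a fixed tree, we also determine the order of the worst-case ratio between the global and the locking threshold. It is bounded if the ordering has a single local minimum. Otherwise it grows like the square root of the ratio of the extreme frequencies.
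\end{abstract}

\section{Introduction}\label{sec:int}
Chains and trees of phase oscillators are used to model spinal pattern generators \cite{chr}, intestinal waves \cite{ek} and radial power grids \cite{dcb}. They are also the networks in which phase locking is best understood. A locked state exists exactly when each edge can carry the frequency mismatch accumulated on one side of it \cite{chr,sm,dcb}.

This criterion concerns equilibria, and it does not say whether the network reaches one. In a star with a fast hub, locked and unlocked motions coexist over a wide range of couplings \cite{gg,zou,vzp}. The resulting hysteresis is known as explosive synchronization. Weighting the coupling of each oscillator by its own frequency was proposed as a way to produce it in general networks \cite{zhang,xu}. Jafarian, Yi, Pirani, Sandberg and Johansson \cite{jaf} studied this frequency-dependent model on trees, for initial phase differences below $\pi/2$. They observed that the placement of the frequencies affects their sufficient coupling, and their examples favor a slow oscillator at the center.

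\smallskip\noindent{\it Main contributions:} We allow arbitrary initial phases and classify all placements according to their worst-case hysteresis. By an ordering of a tree we mean the information of which end of each edge has the larger frequency.
\begin{itemize}
\item In a chain with monotone frequencies there is no hysteresis. For all lengths and all positive coupling coefficients, every solution synchronizes if and only if a locked state exists. The transition is continuous, with a sharp bound that does not depend on the length (Theorem \ref{th1}).
\item Every other ordering of a tree has hysteresis for suitable frequencies and edge weights, in both the classical and the frequency-dependent model. In the latter, the ratio of the global to the locking threshold is at most $\pi n$ on a tree with $n$ nodes if the ordering has one local minimum. With several local minima, its worst case on a fixed tree has the exact order $\sqrt{\omega_{\max}/\omega_{\min}}$ (Theorem \ref{th2}).
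\item In the unweighted model of \cite{jaf}, a single coupling synchronizes all initial phases and all frequencies with a given ordering if and only if the ordering has one local minimum (Theorem \ref{th3}).
\end{itemize}

Compared with work on the existence, local stability and bifurcation of locked states in chains \cite{chr,ek,sm,skn}, Theorem \ref{th1} covers every solution. Compared with \cite{zou,vzp}, we need neither a star nor identical leaves. Global conditions for heterogeneous networks have been obtained from periodic Lyapunov functions and Leonov functions \cite{leo,seo,mer}. These conditions are sufficient only. To our knowledge, neither the exact global threshold of monotone chains nor the classification has appeared before.

Several tools are borrowed. The Lyapunov functions for chains adapt the entropies of forward-backward diffusion \cite{ncp} and the relative entropy inequality \cite{mmp}. The upper bounds for general trees apply the Bakaev--Guzh technique \cite{leo}, and what is new there is their sharpness in the frequency ratio. The time reversibility used for the lower bounds is known from \cite{tmsw,tp}.

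Section \ref{sec:pre} sets up the problem. Section \ref{sec:chain} treats chains and Section \ref{sec:tree} treats general trees. Section \ref{sec:app} applies the method to the unweighted model, and Section \ref{sec:con} lists what remains open.

\section{Preliminaries and Problem formulation}\label{sec:pre}
Let $G$ be a tree with $n\ge2$ nodes, edge weights $a_e=a_{ij}=a_{ji}>0$ and incidence matrix $B\in\R^{n\times(n-1)}$. The matrix $B$ has full column rank. A {\em chain} is a path with nodes $1,\dots,n$, in which edge $e$ has negative end $e$ and positive end $e+1$.

We use the following form of Fenichel's theorem \cite{fen}. Consider a smooth system
\[
\dot u=F(u,\zeta,\eps),\qquad \eps\dot\zeta=k(u)-M\zeta+O(\eps),
\]
where $M$ is positive definite. Over any compact set of values of $u$, and for small $\eps>0$, there is a locally invariant, exponentially attracting graph $\zeta=M^{-1}k(u)+O(\eps)$. It has any prescribed finite smoothness in $u$, $\eps$ and further parameters, up to $\eps=0$. We call it the {\em slow manifold}.

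\smallskip\noindent{\bf Notation}\\
Inequalities and absolute values of vectors are understood entrywise, $\mathbf 1$ is the vector of ones, and $\|z\|_A^2=z^TAz$. Periodic orbits are understood modulo $2\pi$. A {\em stable cycle} is a nonconstant, exponentially orbitally stable periodic orbit. It has an open basin and persists under small smooth perturbations.

\subsection{Problem formulation}
The oscillators obey
\begin{equation}\label{eq:node}
\dot\theta_i=\omega_i-\kappa\mu_i\sum_{j\in\mathcal N_i}a_{ij}\sin(\theta_i-\theta_j),
\end{equation}
with coupling $\kappa>0$, gains $\mu_i>0$ and neighbor sets $\mathcal N_i$. The {\em classical model} has $\mu_i=1$. The {\em frequency-dependent model} has $\mu_i=\omega_i>0$, and \cite{jaf} considers it with $a_e=1$. Define
\[
x=B^T\theta,\quad A=B^T\diag(\mu)B,\quad g=B^T\omega,\quad f=A^{-1}g,\quad s_e=\kappa a_e\sin x_e,\quad \phi=s-f .
\]
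The matrix $A$ is positive definite, and
\begin{equation}\label{eq:edge}
\dot x=g-As=-A\phi .
\end{equation}
Let $\Omega=\sum_i\mu_i^{-1}\omega_i/\sum_i\mu_i^{-1}$. Then $(Bf)_i=(\omega_i-\Omega)/\mu_i$, so
\begin{equation}\label{eq:f}
f_e=\sum_{i\in S_e}\frac{\omega_i-\Omega}{\mu_i},
\end{equation}
where $S_e$ is the component of $G-e$ containing the positive end of $e$. In the frequency-dependent model $\sum_i\Omega/\omega_i=n$, and hence $|f_e|<n$.

The weighted variances of the instantaneous and the exogenous frequencies are
\[
E(t)=\sum_i\frac{(\dot\theta_i-\Omega)^2}{\mu_i}=\|\phi\|_A^2,\qquad E_0=\sum_i\frac{(\omega_i-\Omega)^2}{\mu_i}=f^Tg .
\]
By \eqref{eq:edge}, $E$ is the time derivative of $f^Tx+\kappa\sum_ea_e\cos x_e$. Thus, with $x(t)\in\R^{n-1}$,
\begin{equation}\label{eq:energy}
\int_0^tE=f^Tx(t)+O(1).
\end{equation}

A solution {\em synchronizes} if $\dot\theta_i-\dot\theta_j\to0$ for all $i,j$. This means $\phi\to0$. Since the zeros of each $\phi_e$ are isolated, it also means that $x$ converges to an equilibrium of \eqref{eq:edge}, that is, to a locked state.

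\begin{definition}
The {\em locking threshold} is $\kappa_\ell=\max_e|f_e|/a_e$. The {\em global threshold} $\kappa_g$ is the infimum of those $K\ge0$ such that every solution synchronizes for every $\kappa>K$. The {\em almost global threshold} $\kappa_a$ is defined in the same way with almost every initial condition.
\end{definition}
A locked state exists if and only if $\kappa\ge\kappa_\ell$, so $\kappa_\ell\le\kappa_a\le\kappa_g$. The problem is to decide when these thresholds coincide and how far apart they can be.

\begin{lemma}\label{lem1}
A solution with bounded $x$ synchronizes. If $\kappa>\kappa_g$, then almost every solution converges, modulo $2\pi$, to the locked state $x_e=\arcsin(f_e/(\kappa a_e))$.
\end{lemma}
\begin{proof}
If $x$ is bounded, then $E$ is integrable by \eqref{eq:energy}. It is also Lipschitz, so $E\to0$. For $\kappa>\kappa_\ell$ there are finitely many equilibria on the torus, and $\cos x_e\ne0$ at each of them. The Jacobian $-\kappa A\diag(a_e\cos x_e)$ is similar to a symmetric matrix congruent to $-\diag(\cos x_e)$. Every equilibrium other than the stated one is therefore hyperbolic and unstable, and its stable manifold has measure zero.
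\end{proof}

\section{The coupling strength in chains}\label{sec:chain}
We begin with a criterion that holds on any tree. Let $\bar A$ have the diagonal entries $A_{ee}$ and the off-diagonal entries $-|A_{ee'}|$.

\begin{proposition}\label{pr1}
Let $b\ge0$ satisfy $(\bar Ab)_e\ge|g_e|$ for every edge with $b_e<\kappa a_e$. Then every solution satisfies $\limsup_{t\to\infty}|s_e|\le b_e$ for all $e$. In particular, $x_e$ is bounded whenever $b_e<\kappa a_e$.
\end{proposition}
\begin{proof}
Write $s_e=c_e+d_e$, where $c_e$ is the point of $[-b_e,b_e]$ nearest to $s_e$. As a function of $x_e$, the excess $d_e$ is odd and $2\pi$-periodic. Hence
\[
V(x)=\sum_e\int_0^{x_e}d_e(\xi)\,d\xi
\]
is bounded. Along solutions,
\[
\dot V=-\|d\|_A^2+\sum_ed_e\,(g-Ac)_e .
\]
If $d_e>0$, then $c_e=b_e<\kappa a_e$, and $|c|\le b$ gives $(Ac)_e\ge(\bar Ab)_e\ge|g_e|$. In the same way, $d_e<0$ gives $(Ac)_e\le-|g_e|$. Thus $\dot V\le-\|d\|_A^2$. So $d$ is square integrable and Lipschitz in time, and $d\to0$. If $b_e<\kappa a_e$, then $x_e$ eventually avoids $\frac\pi2+\pi\mathbb Z$ and is therefore bounded.
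\end{proof}

In a chain, $A$ is tridiagonal with $A_{e,e+1}=-\mu_{e+1}$, so $\bar A=A$. Being an irreducible nonsingular M-matrix, $A$ has an inverse with positive entries. For nondecreasing frequencies we may then take $b=f$, and Proposition \ref{pr1} loses nothing. The next lemma is needed below the threshold.

\begin{lemma}\label{lem2}
For $0<\lambda<1$ there is a continuous nondecreasing function $\psi$ on $\R$ such that $(1-u)\psi(u)\le1$ for all $u$, and
\[
\frac1{2\pi}\int_0^{2\pi}\psi(R\sin\xi)\,d\xi=\frac1{\sqrt{1-\lambda^2}}\qquad\text{for all }R\ge\lambda .
\]
\end{lemma}
\begin{proof}
For $u\ge0$ let
\[
h(u)=1+\int_0^{\min(u,\lambda)}\frac{u}{\sqrt{u^2-r^2}}\,\frac{r\,dr}{(1-r^2)^{3/2}} .
\]
Integration gives $h(u)=1/(1-u^2)$ for $u\le\lambda$. On $[\lambda,\infty)$ the function $h$ is continuous and decreasing. Put $\psi(u)=1/(1-u)$ for $|u|\le\lambda$. For $u>\lambda$ put
\[
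\psi(u)=2h(\lambda)-\frac1{1+u},\qquad \psi(-u)=\frac1{1+u}-2\big(h(\lambda)-h(u)\big).
\]
This function is continuous and nondecreasing. It is at most $1/(1-u)$ for $u<1$ and positive for $u\ge1$, which proves the inequality. Its even part is $h(|u|)$. Since $\int_r^R u\,[(R^2-u^2)(u^2-r^2)]^{-1/2}du=\pi/2$, the required mean equals
\[
\frac2\pi\int_0^R\frac{h(u)\,du}{\sqrt{R^2-u^2}}=1+\int_0^\lambda\frac{r\,dr}{(1-r^2)^{3/2}}=\frac1{\sqrt{1-\lambda^2}}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th1}
Let $G$ be a chain with arbitrary positive weights and gains.
\begin{enumerate}
\item[(a)] For all frequencies, $\kappa_g\le\max_e(A^{-1}|g|)_e/a_e$.
\item[(b)] If $\omega_1,\dots,\omega_n$ is monotone, every solution synchronizes if and only if $\kappa\ge\kappa_\ell$.
\item[(c)] If $\omega_1,\dots,\omega_n$ is monotone and $\kappa<\kappa_\ell$, every solution satisfies
\begin{equation}\label{eq:adler}
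\limsup_{t\to\infty}\frac1t\int_0^tE\le E_0\sqrt{1-\kappa^2/\kappa_\ell^2}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Apply Proposition \ref{pr1} with $b=A^{-1}|g|$, and then Lemma \ref{lem1}.

(b) After reversing the chain if necessary, $g\ge0$. Part (a) settles $\kappa>\kappa_\ell$, and no solution synchronizes for $\kappa<\kappa_\ell$. Let $\kappa=\kappa_\ell>0$, so that $f>0$. Call an edge critical if $f_e=\kappa a_e$. On critical edges $\phi_e\le0$ at all times. Proposition \ref{pr1} with $b=f$ shows that on the other edges $x_e$ is bounded and $\limsup\phi_e\le0$. Hence there are $c>0$ and $t_0$ such that $\phi_e(t)>0$ and $t\ge t_0$ imply $\kappa a_e|\cos x_e|\ge c$.

Let $w=A^{-1}\mathbf 1>0$ and $0<\nu<c/\max_ew_e$. Choose $K>0$ with $\phi(t_0)<Ke^{-\nu t_0}w$. We claim that
\begin{equation}\label{eq:exp}
\phi(t)\le Ke^{-\nu t}w\qquad(t\ge t_0).
\end{equation}
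Otherwise $\phi_e(t)/w_e-Ke^{-\nu t}$ attains a positive maximum over all edges and times, at some edge $e$ and some $t>t_0$. At this point $\dot\phi_e=-\nu w_eKe^{-\nu t}$. Moreover, $\phi\le(\phi_e/w_e)w$ with equality in entry $e$, so $(A\phi)_e\ge\phi_e/w_e>Ke^{-\nu t}$. From $\dot\phi_e=-\kappa a_e\cos x_e\,(A\phi)_e$ we obtain $|\dot\phi_e|>cKe^{-\nu t}$. This contradicts the choice of $\nu$.

Suppose that $x_e$ is unbounded above on a critical edge. There are then arbitrarily late times $t_1$ at which $y=x_e-\frac\pi2-2\pi k$ equals $-1$ for some integer $k$. By \eqref{eq:exp},
\[
\dot y=A_{ee}f_e(1-\cos y)+\sum_{e'\ne e}|A_{ee'}|\phi_{e'}\le C(y^2+e^{-\nu t}),
\]
with $C$ independent of $t_1$. The function $Y(t)=-1/(1+2C(t-t_1))$ satisfies $\dot Y=2CY^2$. If $t_1$ is large, then $Y^2>e^{-\nu t}$ for all $t\ge t_1$. Comparison gives $y\le Y<0$ for all $t\ge t_1$, a contradiction. So all $x_e$ are bounded above. By \eqref{eq:energy}, $f^Tx$ is bounded below. Since $f>0$, the vector $x$ is bounded, and Lemma \ref{lem1} applies.

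(c) Again $g\ge0$ and $f>0$. Put $\lambda=\kappa/\kappa_\ell$ and $u_e=s_e/f_e=\lambda_e\sin x_e$, where $\lambda_e=\kappa a_e/f_e\ge\lambda$. Since $Af=g$,
\[
\dot x_e=g_e(1-u_e)-\sum_{e'\ne e}|A_{ee'}|f_{e'}(u_e-u_{e'}).
\]
With $\psi$ from Lemma \ref{lem2},
\[
\sum_ef_e\psi(u_e)\dot x_e=\sum_ef_eg_e(1-u_e)\psi(u_e)-\sum_{e<e'}|A_{ee'}|f_ef_{e'}\big(\psi(u_e)-\psi(u_{e'})\big)(u_e-u_{e'})\le E_0 .
\]
By the mean value in Lemma \ref{lem2}, the integral of the left side over $[0,t]$ is $f^Tx(t)/\sqrt{1-\lambda^2}+O(1)$. Now \eqref{eq:energy} gives \eqref{eq:adler}.
\end{proof}

\begin{remark}
The bound \eqref{eq:adler} excludes an explosive transition, since the mean variance tends to zero as $\kappa\uparrow\kappa_\ell$, uniformly over initial phases. It is attained for every $n$. Take $g=\mathbf 1$ and $a=f$, so that $\kappa_\ell=1$. The diagonal $x=\xi\mathbf 1$ is invariant, with $\dot\xi=1-\kappa\sin\xi$, and the mean speed of $\xi$ is $\sqrt{1-\kappa^2}$.
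\end{remark}

\subsection{Examples: Exact thresholds and frequency plateaus}
\begin{example}\textbf{(A frequency-dependent line)}:
For the unweighted line with $\omega=(20,3,2,1)$, the sufficient coupling reported in \cite{jaf} for restricted initial phases is $10.36$. Here \eqref{eq:f} gives $|f|=(101,134,127)/113$. All initial phases therefore synchronize exactly when $\kappa\ge134/113\approx1.19$.
\end{example}

\begin{example}\textbf{(The linear gradient of \cite{ek})}:
Let $\mu_i=a_e=1$ and $g_e=\Delta>0$, with $n$ even. Then $f_e=\Delta e(n-e)/2$ and $\kappa_g=\kappa_\ell=\Delta n^2/8$. Now let $\Delta n(n-2)/8<\kappa<\kappa_\ell$ and
\[
b_e=f_e-\tfrac2n(\kappa_\ell-\kappa)\min(e,n-e).
\]
We have $b_{n/2}=\kappa$, while $0\le b_e<\kappa$ and $(Ab)_e=\Delta$ for $e\ne n/2$. By Proposition \ref{pr1}, all phase differences except the middle one are bounded. Since there is no equilibrium, $E$ has a positive lower bound, and $x_{n/2}$ grows at least linearly by \eqref{eq:energy}. In this range, exactly two frequency plateaus form from every initial condition.
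\end{example}

\section{The coupling strength in general trees}\label{sec:tree}
\begin{definition}
An {\em ordering} of $G$ designates a slower and a faster end of each edge. A vector $\omega$ is {\em compatible} with it if $\omega$ is strictly larger at every faster end. A {\em local minimum} is a node without a slower neighbor. An ordering is of type I if it is a monotone chain. It is of type II if it has exactly one local minimum and is not of type I. It is of type III if it has several local minima.
\end{definition}
The numbers of slower neighbors add up to $n-1$. In type III, some node therefore has two slower neighbors. In types I and II the frequencies increase away from the local minimum, and in type II some node has two faster neighbors.

\subsection{Upper bounds}
\begin{proposition}\label{pr2}
On every tree, $\kappa_g\le\frac\pi2n\sqrt{\mu_{\max}/\mu_{\min}}\,\kappa_\ell$. If the gains are nondecreasing away from some root, then $\kappa_g\le\pi n\kappa_\ell$.
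\end{proposition}
\begin{proof}
Let $\chi$ be the least constant such that $|z|\le|z'|$ implies $\|z\|_A\le\chi\|z'\|_A$. Following Bakaev and Guzh, put $\nu_e=\int_0^{2\pi}\phi_e/\int_0^{2\pi}|\phi_e|$, with integration in $x_e$. The denominator is at least $4\kappa a_e$, so $|\nu_e|\le\pi\kappa_\ell/(2\kappa)$. The function $W=\sum_e\int_0^{x_e}(\phi_e-\nu_e|\phi_e|)$ is bounded, and
\[
\dot W\le-\Big(1-\frac{\pi\chi\kappa_\ell}{2\kappa}\Big)\|\phi\|_A^2 .
\]
Hence $\kappa_g\le\frac\pi2\chi\kappa_\ell$.

To bound $\chi$, let $|z|\le|z'|$ and $r=Bz'$. Then $\|z'\|_A^2=\sum_j\mu_jr_j^2$ and $\|z\|_A^2\le\sum_i\mu_iT_i^2$, where $T_i=\sum_{e\ni i}|z'_e|$. Up to sign, $z'_e$ is the sum of $r$ over either side of $e$. Using the sides that do not contain $i$ gives $T_i\le\sum_j|r_j|\le\sqrt{n/\mu_{\min}}\,\|z'\|_A$. This proves the first bound. In the rooted case, $T_i$ is at most twice the sum of $|r_j|$ over $i$ and its descendants. These nodes have $\mu_j\ge\mu_i$, so $T_i\le2\sqrt{n/\mu_i}\,\|z'\|_A$ and $\chi\le2n$.
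\end{proof}

\subsection{Stable cycles above the locking threshold}
Fix a node $v$ and two of its neighbors $v_1,v_2$. Deleting the edges $vv_1$ and $vv_2$, whose weights we call $a_1$ and $a_2$, leaves three blocks $S_0\ni v$, $S_1\ni v_1$ and $S_2\ni v_2$. Let $n_0,n_1,n_2$ be their sizes. The remaining edges are called {\em internal}, and $\tilde B$ consists of their columns of $B$.

\begin{lemma}\label{lem3}
Let $\kappa=1$, and let all nodes of $S_j$ have frequency $w_j$ and gain $n_jm_j$. Suppose that
\begin{equation}\label{eq:red}
\dot x_j=w_0-w_j-m_0(a_1\sin x_1+a_2\sin x_2)-m_ja_j\sin x_j,\qquad j=1,2,
\end{equation}
has a stable cycle. Then \eqref{eq:edge} has a stable cycle when all internal edges have the same, sufficiently large, weight.
\end{lemma}
\begin{proof}
Let this weight be $1/\eps$, and write $x_e=\eps\zeta_e$ on internal edges. Let $\Theta_j$ be the mean phase in $S_j$. The internal forces cancel in $\dot\Theta_j$, so the differences $\Theta_0-\Theta_j$ satisfy \eqref{eq:red} up to $O(\eps)$. The equation for $\zeta$ has the form required by Fenichel's theorem, with $M=\tilde B^T\diag(\mu)\tilde B$. The cycle persists on the attracting slow manifold.
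\end{proof}

The next lemma shows that \eqref{eq:red} can have hysteresis whatever its gains are.

\begin{lemma}\label{lem4}
Let $m_0,m_1,m_2>0$, and let $A$ be the $2\times2$ matrix with $A_{12}=A_{21}=m_0$ and $A_{jj}=m_0+m_j$. There are numbers $0<f_j<a_j$ such that \eqref{eq:red} with $w_0-w_j=(Af)_j$ has a stable cycle.
\end{lemma}
\begin{proof}
Take $f=(1,r)$ and $a=(\lambda_1,r\lambda_2)$ with $r>0$. We need a stable cycle with $\lambda_1,\lambda_2>1$. For $y_j=x_j-\frac\pi2$ the system is $\dot y=Aq$, where $q_1=1-\lambda_1\cos y_1$ and $q_2=r(1-\lambda_2\cos y_2)$. Its orbits satisfy
\begin{equation}\label{eq:slope}
\frac{dy_2}{dy_1}=R:=\frac{A_{12}q_1+A_{22}q_2}{A_{11}q_1+A_{12}q_2},\qquad \frac{\partial R}{\partial q_2}=\frac{q_1\det A}{\dot y_1^2}=\frac{A_{22}-A_{12}R}{\dot y_1}.
\end{equation}

{\em Step 1: A symmetric closed orbit.} Let $\lambda\in[0,1]^2$ and $\beta=A_{12}/A_{11}\in(0,1)$. Outside $(2\pi\mathbb Z)^2$ we have $\dot y_1>0$ and $\beta\le R\le A_{22}/A_{12}$. Let $Y(y_1)$ solve \eqref{eq:slope} on $[0,\pi]$ with $Y(0)=-\pi$. The variational equation gives $\partial_rY(\pi)>0$.

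As $r\to0$, bounded convergence gives $Y(\pi)\to(\beta-1)\pi<0$. As $r\to\infty$, we have $1/R\to A_{12}/A_{22}<1$ for each $y_2\in[-\pi,0)$, so $Y(\pi)>0$ for large $r$. Thus $Y(\pi)=0$ for exactly one $r=r(\lambda)$. By the implicit function theorem, $r(\lambda)$ extends analytically to a connected neighborhood of $[0,1]^2$.

Equation \eqref{eq:slope} is invariant under $(y_1,y_2)\mapsto(2\pi-y_1,-y_2)$. For $r=r(\lambda)$ we therefore have $Y(2\pi)=\pi$, and $Y$ is a closed orbit along which $\dot y_1>0$. Define its return map $P$ by $y_2(0)=-\pi+z$ and $y_2(2\pi)=\pi+P(z)$. The symmetry gives $P(-P(z))=-z$. Since $P$ is increasing, $P'(0)=1$. The function $K(\lambda)=P''(0)$ is analytic.

{\em Step 2: $K$ is not identically zero.} Let $\lambda_2=0$ and $0<\lambda_1<1$. Then $R$ does not depend on $y_2$, so $P$ is a translation for every $r$. Differentiation of \eqref{eq:slope} with respect to $\lambda_2$, and then twice with respect to $z$, gives
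\[
\partial_{\lambda_2}K=r\int_{-\pi}^{\pi}(A_{22}-A_{12}R)\cos Y\,\frac{dy_1}{\dot y_1}.
\]
Here $\dot y_1=A_{11}\lambda_1(\gamma-\cos y_1)$, where $\gamma=(1+\beta r)/\lambda_1>1$. Put $\nu=\sqrt{\gamma^2-1}$ and $\tau=\int_0^{y_1}\nu\,d\xi/(\gamma-\cos\xi)$. Then $\tau$ is proportional to time, and
\[
\tan\frac{y_1}2=\sqrt{\frac{\gamma-1}{\gamma+1}}\tan\frac\tau2,\qquad \frac{d\tau}{dy_1}=\frac{\gamma+\cos\tau}{\nu}.
\]
Since $\dot y_2-\beta\dot y_1$ is constant and $Y(\pi)=0$, we have $Y=-\pi+\beta y_1+(1-\beta)\tau$. So $\partial_{\lambda_2}K$ is a positive multiple of
\[
J(\gamma)=\int_{-\pi}^\pi\Big[A_{12}\beta+A_{12}(1-\beta)\frac{\gamma+\cos\tau}\nu-A_{22}\Big]\cos\big(\beta y_1+(1-\beta)\tau\big)\,d\tau .
\]
This formula defines an analytic function of $\gamma\in(1,\infty)$. As $\gamma\downarrow1$, we have $y_1\to0$ for each $|\tau|<\pi$, and hence
\[
\nu J\to A_{12}(1-\beta)\int_{-\pi}^\pi(1+\cos\tau)\cos\big((1-\beta)\tau\big)d\tau=\frac{2A_{12}\sin\pi\beta}{\beta(2-\beta)}>0 .
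\]
The zeros of $J$ are therefore isolated. As $\lambda_1$ ranges over $(0,1)$, the number $\gamma$ covers an unbounded interval. So $\partial_{\lambda_2}K\neq0$ somewhere.

{\em Step 3: Unfolding.} By analyticity, we can choose $\lambda_1,\lambda_2>1$ arbitrarily close to $1$ with $K(\lambda)\ne0$. We have $\partial_rP(0)>0$ at $\lambda=(1,1)$ by \eqref{eq:slope}, and hence also nearby. So $P$ undergoes a nondegenerate saddle-node bifurcation at $r(\lambda)$. On one side of this value it has a fixed point with $0<P'<1$.
\end{proof}

To obtain cycles far above $\kappa_\ell$, we place a fast node between two slow nodes that are almost in antiphase. Their forces on the fast node nearly cancel, so it keeps rotating. The following averaging lemma decides the stability of this motion.

\begin{lemma}\label{lem5}
Let $n_0,n_1,n_2$ be positive integers, and let $p(\vt,y)$ be smooth for $|y|<n_0$ and $2\pi$-periodic in $\vt$. Put $\sigma=\sqrt{n_0^2-y^2}$ and
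\[
\Gamma(y)=\frac\sigma{2\pi}\int_{-\pi}^\pi\frac{p\sin^2\vt\,d\vt}{n_0+y\cos\vt},\qquad N_1=n_1+\frac{n_0-\sigma}2+\Gamma,\qquad N_2=n_2+\frac{n_0-\sigma}2-\Gamma .
\]
Assume that $|\Gamma|\le\frac12$, that $\Gamma$ has equal limits at $y=\pm n_0$, and that $N_1/N_2$ is not constant. Then there are $m_1,m_2>0$ with the following property. Every system on the cylinder that is $C^3$ in $(\vt,y,\eps,\eta)$ and has, on compact subsets of $|y|<n_0$, the form
\begin{equation}\label{eq:nf}
\begin{aligned}
\vt'&=(n_0+y\cos\vt)(1-\eps p\sin\vt)+O(\eps^2+\eps\eta),\\
y'&=\eta\Big[(m_1+m_2)\sin\vt+\eps m_1\big(n_1-\tfrac y2\cos\vt\big)-\eps m_2\big(n_2-\tfrac y2\cos\vt\big)+O(\eps^2)\Big]
\end{aligned}
\end{equation}
has a stable cycle for all $0<\eps,\eta<\eps_0$, for some $\eps_0>0$.
\end{lemma}
\begin{proof}
The functions $N_j$ are positive. Their ratio is nonconstant and has equal limits at $\pm n_0$, so it has a negative derivative at some $y_*$. Take $m_1=N_2(y_*)$ and $m_2=N_1(y_*)$.

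Consider the return map $P$ from $\vt=-\pi$ to $\vt=\pi$ near $y_*$. It is the identity for $\eta=0$. It is also the identity for $\eps=0$, because $dy/d\vt$ is then odd in $\vt$ and all solutions are even. Hence $P(y)=y+\eps\eta\,Q(y,\eps,\eta)$ with $Q$ of class $C^1$. The value $Q(y,0,0)$ is the integral over $\vt$ of the coefficient of $\eps\eta$ in $dy/d\vt$. Using $\int_{-\pi}^\pi d\vt/(n_0+y\cos\vt)=2\pi/\sigma$, we find
\[
Q(y,0,0)=\frac{2\pi}\sigma(m_1N_1-m_2N_2).
\]
This function vanishes at $y_*$ with negative derivative. The implicit function theorem gives a fixed point of $P$ with multiplier $1+\eps\eta\,\partial_yQ\in(0,1)$.
\end{proof}

\subsection{Classification of the orderings}
Fix a tree and an ordering, and consider the frequency-dependent model. For $\rho>1$, let $H_a(\rho)$ and $H_g(\rho)$ be the suprema of $\kappa_a/\kappa_\ell$ and $\kappa_g/\kappa_\ell$ over all positive edge weights and all compatible frequencies with $\omega_{\max}/\omega_{\min}\le\rho$.

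\begin{theorem}\label{th2}
For every $\rho>1$,
\[
\begin{array}{ll}
H_a(\rho)=H_g(\rho)=1&\text{in type I},\\[1mm]
1<H_a(\rho)\le H_g(\rho)\le\pi n&\text{in type II},\\[1mm]
1<H_a(\rho)\quad\text{and}\quad c\sqrt\rho\le H_a(\rho)\le H_g(\rho)\le\frac\pi2n\sqrt\rho\quad&\text{in type III},
\end{array}
\]
where $c>0$ depends only on the ordered tree. In the classical model, $\kappa_a=\kappa_\ell$ holds for all positive edge weights and all compatible frequencies if and only if the ordering is of type I.
\end{theorem}
\begin{proof}
Theorem \ref{th1} and Proposition \ref{pr2} give all the upper bounds.

Consider the classical model with an ordering of type II or III. Since it is invariant under $(\theta,\omega)\mapsto(-\theta,-\omega)$, we may assume that a node $v$ has two slower neighbors $v_1,v_2$. Apply Lemma \ref{lem4} with $m_j=1/n_j$, which gives $w_0>w_1,w_2$, and then Lemma \ref{lem3}. We obtain a stable cycle at $\kappa=1$. By \eqref{eq:f}, the values of $|f_e|$ on $vv_1$ and $vv_2$ are the numbers $f_j<a_j$ of Lemma \ref{lem4}, and the other values do not depend on the weights. Thus $\kappa_\ell<1$ for large internal weights. Adding a small positive multiple of a compatible vector makes the frequencies compatible, and it preserves both the cycle and $\kappa_\ell<1$. For the resulting vector $\omega^\circ$ we have $\kappa_a>\kappa_\ell$.

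In the frequency-dependent model, take $\omega=\mathbf 1+\delta\omega^\circ$ and $\kappa=\delta$. In the time $\delta t$, system \eqref{eq:edge} converges smoothly to the preceding classical system as $\delta\to0$. Hence $H_a(\rho)>1$ for every $\rho>1$.

It remains to prove the square-root bound in type III. Let $v$ have slower neighbors $v_1,v_2$. In \eqref{eq:red} we now have $w_j=n_jm_j$. Put $a_1=\eps^{-1}+\delta\eps$ and $a_2=\eps^{-1}-\delta\eps$, and let
\begin{equation}\label{eq:coord}
m_0=\frac1{\eta\eps^2},\qquad x_1=\vt-\frac{\eps y}2,\qquad x_2=\vt+\pi+\frac{\eps y}2 .
\end{equation}
Taylor expansion gives
\begin{equation}\label{eq:taylor}
\begin{aligned}
a_1\sin x_1&=\eps^{-1}\sin\vt-\tfrac y2\cos\vt+\eps\big(\delta-\tfrac{y^2}8\big)\sin\vt+O(\eps^2),\\
a_2\sin x_2&=-\eps^{-1}\sin\vt-\tfrac y2\cos\vt+\eps\big(\delta+\tfrac{y^2}8\big)\sin\vt+O(\eps^2).
\end{aligned}
\end{equation}
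In the time $m_0t$, system \eqref{eq:red} becomes \eqref{eq:nf} with $p=2\delta/(n_0+y\cos\vt)$. Integration by parts gives $\Gamma=2\delta/(n_0+\sigma)$. If $n_1\ne n_2$, take $\delta=0$. If $n_1=n_2$, take $\delta=\frac14$, so that
\[
\frac{N_1+N_2}{N_1-N_2}=(2n_1+n_0-\sigma)(n_0+\sigma).
\]
In both cases the assumptions of Lemma \ref{lem5} hold.

Fix $m_1,m_2$ as in that lemma and fix a small $\eta$. For all small $\eps$, Lemma \ref{lem3} yields a stable cycle at $\kappa=1$, with all weights at least $1/(2\eps)$. As before, a small perturbation makes the frequencies compatible. We have $\omega_{\max}/\omega_{\min}\le C/\eps^2$ with $C$ independent of $\eps$, and $\kappa_\ell\le2n\eps$ because $|f_e|<n$. This proves $H_a(\rho)\ge c\sqrt\rho$ for large $\rho$. Since $H_a\ge1$, a smaller $c$ works for all $\rho$.
\end{proof}

\section{Application: A frequency-independent coupling in the unweighted network}\label{sec:app}
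We return to the model of \cite{jaf}, with $\mu_i=\omega_i$ and $a_e=1$. Here $\kappa_\ell<n$, so one coupling provides a stable locked state for all frequencies. The next result determines when one coupling also provides global synchronization. Its lower bounds do not rely on a choice of weights.

\begin{theorem}\label{th3}
Consider the frequency-dependent model with unit weights.
\begin{enumerate}
\item[(a)] If an ordering has one local minimum, then $\kappa_g<\pi n^2$ for all compatible frequencies.
\item[(b)] For every tree with $n\ge3$ there is $c>0$ such that, for all large $\rho$, some frequencies with $\omega_{\max}/\omega_{\min}\le\rho$ have $\kappa_a\ge c\sqrt\rho$. For $n\ge4$ this holds on an open set of frequencies, because of a stable cycle.
\item[(c)] For every ordering with several local minima there is $c>0$ such that, for all large $\rho$, some compatible frequencies with $\omega_{\max}/\omega_{\min}\le\rho$ have $\kappa_g\ge c\sqrt\rho$.
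\end{enumerate}
In all cases $\kappa_g\le\frac\pi2n^2\sqrt{\omega_{\max}/\omega_{\min}}$.
\end{theorem}
\begin{proof}
Part (a) and the last assertion follow from Proposition \ref{pr2}. For (b) and (c), take $\kappa=1/\eps$. Use \eqref{eq:coord} for $x_j=\theta_v-\theta_{v_j}$, write $x_e=\eps\zeta_e$ on internal edges, and let primes denote derivatives in the time $m_0t$. The forces $\kappa\sin x_j$ are given by \eqref{eq:taylor} with $\delta=0$. In both constructions the frequency ratio is $O(\eps^{-2})$ for fixed $\eta$, so it suffices to find the orbits for all small $\eps,\eta>0$.

(b) Let $v_1,v,v_2$ be the first three nodes of a longest path. Then $n_1=1$, and $S_0$ consists of $v$ and $n_0-1$ leaves. Give $v_1$ and $v_2$ the frequencies $m_1$ and $m_2$, and give all other nodes the frequency $n_0m_0$. Then $\theta_{v_j}'=O(\eps\eta)$, while the other nodes satisfy
\begin{equation}\label{eq:fast}
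\theta_i'=n_0\big(1-(\tilde B\zeta)_i+\mathbf 1_{\{i=v\}}\,y\cos\vt\big)+O(\eps^2).
\end{equation}
Fenichel's theorem applies to $\eps\zeta'=\tilde B^T\theta'$, because $\tilde B$ keeps full column rank when the rows $v_1$ and $v_2$ are deleted.

On the slow manifold, all nodes of a block have the same speed up to $O(\eps)$. In $S_2$ this speed is zero. By \eqref{eq:fast}, the internal force on $v_2$ is then $n_2-1+O(\eps)$, which gives the second equation of \eqref{eq:nf}. In $S_0$ the common speed is $n_0+y\cos\vt$. Each leaf $i\in S_0$ therefore satisfies
\[
\theta_i-\theta_v=-\frac{\eps y\cos\vt}{n_0}+O(\eps^2),
\]
with a remainder of this size in $C^1$. Differentiate this relation, using $y'=O(\eta)$ and $\vt'=\theta_v'+O(\eps\eta)$, and average \eqref{eq:fast} over $S_0$. The result is
\[
\Big(1+\eps\frac{n_0-1}{n_0^2}\,y\sin\vt\Big)\vt'=n_0+y\cos\vt+O(\eps^2+\eps\eta).
\]
So \eqref{eq:nf} holds with
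\[
p=\frac{n_0-1}{n_0^2}\,y,\qquad \Gamma=\frac{n_0-1}{n_0^2}\,\frac{y\sigma}{n_0+\sigma}.
\]
Here $|\Gamma|\le\frac12$ and $\Gamma(\pm n_0)=0$. If $n_0\ge2$, then $N_1/N_2$ differs at $y$ and $-y$ for $y\neq0$. If $n_0=1$ and $n\ge4$, it is nonconstant because $n_2>n_1$. Lemma \ref{lem5} thus gives a stable cycle whenever $n\ge4$.

For $n=3$, take $m_1=m_2=1$. In the exact equations, $\vt'$ is even in $\vt$ and $y'$ is odd in $\vt$. All orbits starting near $y=0$ are then periodic, and they fill an open set.

(c) Let $v$ have slower neighbors $v_1,v_2$. Let $\hat\omega=\mathbf 1+\delta\omega^\circ$, where $\omega^\circ$ is compatible. Assign the frequencies $m_0\hat\omega_i$ on $S_0$, $\alpha\hat\omega_i$ on $S_1$ and $\hat\omega_i$ on $S_2$. They are compatible for small $\delta,\eps,\eta>0$ and $\alpha$ near $1$. Eliminate the internal edges of $S_0$ by Fenichel's theorem. Let $\zeta$ and $\tilde B$ now refer to the internal edges of $S_1\cup S_2$, and put $u=(y,\zeta)$. The entries of $u'$ are differences of the quantities
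\[
\eps^{-1}\theta_i'=\eta\,\omega_i\Big[\mathbf 1_{\{i=v_j\}}\sin x_j+\eps\big(1-(\tilde B\zeta)_i\big)+O(\eps^3)\Big],\qquad i\in S_j,\ j=1,2 .
\]
For $\eps=0$, the vector $u'$ is odd in $\vt$, and $\vt'$ is a constant positive multiple of $n_0+y\cos\vt$. As in Lemma \ref{lem5}, the return map is $u+\eps\eta\,Q$, with $Q$ of class $C^1$ in $u$ and all parameters.

At $y=0$ the forces of $v_1$ and $v_2$ on $v$ cancel exactly. If also $\eta=0$, then $\vt'$ is constant up to $O(\eps^2)$, and $\sin x_j=\pm\sin\vt$ has mean zero. So at $y=\eps=\eta=0$, the vector $Q$ is a positive multiple of the vector of differences of $\omega_i(1-(\tilde B\zeta)_i)$, taken across the internal edges and between $v_1$ and $v_2$. For $\delta=0$ these differences vanish at $(\zeta,\alpha)=(0,1)$. Their derivative in $(\zeta,\alpha)$ at this point is block triangular, with diagonal blocks $-\tilde B^T\tilde B$ and $1$. The implicit function theorem gives a zero of $Q$ with $y=0$ for all small $\delta,\eps,\eta$. This is a nonconstant periodic orbit, so $\kappa_g\ge1/\eps$.
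\end{proof}

\begin{remark}
Parts (a) and (c) give a global counterpart of the preference for a slow center in \cite{jaf}. A coupling can be chosen from the ordering alone precisely when the frequencies increase away from one node. We do not claim that the orbit in (c) is stable.
\end{remark}

\section{Conclusions}\label{sec:con}
Monotone chains are exactly the ordered trees in which a locked state implies global synchronization for all frequencies and edge weights. In the frequency-dependent model, the remaining orderings split according to their number of local minima. One minimum gives a bounded threshold ratio, and several minima give a worst-case ratio of order $\sqrt{\omega_{\max}/\omega_{\min}}$. Two questions are left open. The dependence of the bounds on $n$ has not been shown to be optimal. Also, the hysteresis in type II, and in the classical model, was obtained by choosing edge weights, so further orderings may be free of it when all weights are equal.

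\end{document}
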